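\documentclass[oneside,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{conj}{Conjecture}
\newtheorem{defn}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Square Root Law for the Irreducibility of Quantised Hermitian Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

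\begin{abstract}
The determinant of a hermitian linear pencil can have repeated factors even when the coefficients generate the full matrix algebra. This is the failure of Kippenhahn's Conjecture, and it can give a spectrahedron false singularities. The repeated factors disappear when the variables are replaced by sufficiently large matrices, but the known bound on the size of these matrices is exponential in the order of the pencil. We determine the correct exponent. For a pencil of order $d$ in $g$ variables whose coefficients generate the full matrix algebra, the determinant on $n\times n$ matrices is irreducible as soon as $n\geq\sqrt{gd}\,d^{o(1)}$. All non-zero eigenvalues are then generically simple. For $2\leq g\leq d$, an explicit family of real symmetric pencils shows that $n\geq\sqrt{gd}/9$ is necessary. Without the hermitian hypothesis, $n$ must grow at least linearly in $d$, even for two variables.
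\end{abstract}

\section{Introduction}\label{intro}

The feasible region of a semidefinite program is described by a matrix inequality, and its boundary is studied through the determinant of that matrix. How well the determinant reflects the geometry depends on the multiplicities of the eigenvalues.

\begin{defn}[Pencil and spectrahedron]
Let $A=(A_1,\dots,A_g)$ be a tuple of hermitian matrices of order $d$. For $n\times n$ matrices $X=(X_1,\dots,X_g)$ put
$$L(X)=\sum_{i=1}^g X_i\otimes A_i,\qquad f_n(X)=\det(I+L(X)).$$
The hermitian $X$ with $I+L(X)\succcurlyeq0$ form the \emph{spectrahedron at level $n$}. We call $A$ \emph{irreducible} if it generates the unital algebra $M_d(\C)$. By Burnside's theorem, this means that the $A_i$ have no non-trivial common invariant subspace.
\end{defn}

The case $n=1$ is an ordinary linear matrix inequality, and the passage to $n>1$ is called \emph{quantisation}. One would like to find the singular points of the boundary by solving $\nabla f_n=0$. This fails along every repeated factor of $f_n$. A pencil with two equal diagonal blocks has such factors, and Kippenhahn \cite{kip} expected block structure to be their only cause.

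\begin{conj}[Kippenhahn]
If $H$ and $K$ are hermitian and $\det(I+xH+yK)$ has a repeated factor, then the pair $(H,K)$ is not irreducible.
\end{conj}

Shapiro proved several cases, among them that of a linear factor of multiplicity above $d/3$ \cite{shapiro}. Laffey \cite{laffey} found a counterexample of order $8$, and Li, Spitkovsky and Shukla \cite{li} found examples of order $6$. Lawrence \cite{burnside,lawrence} constructed families of every even order from $8$ onwards. Recent criteria for the conclusion of the conjecture to hold are given by Stessin \cite{stessin}.

Quantisation repairs the conjecture. The Quantum Kippenhahn Theorem of Klep and Vol\v ci\v c \cite[Theorem D]{kv} says that for irreducible $A$, some $L(X)$ has a simple non-zero eigenvalue. Helton, Klep and Vol\v ci\v c \cite[Theorem C]{hkv} proved the full statement that $f_n$ is an irreducible polynomial for all large $n$. Kriel \cite{kriel} gave another proof in the hermitian case. The proof in \cite{hkv} gives a bound on $n$ which is exponential in $d$ \cite[Remark 3.5]{hkv}, and we know of no better one in the literature.

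Lawrence \cite{lawrence} showed that much smaller matrices suffice for the known counterexamples. With $n=2$ he made every eigenvalue simple in the examples of \cite{laffey} and \cite{li}. For his own family he obtained six simple eigenvalues. He asked how far the general bounds can be lowered, and suggested $n=d$ and $n=2$ as candidates for producing one simple eigenvalue. The gradient test needs more than one simple eigenvalue, as the next example shows.

\begin{example}[A false boundary]\label{ex_false}
Let $u_1,\dots,u_e$ be the standard basis of $\R^e$, let $J$ be the $e\times e$ matrix of ones, and let $c=\sum_a u_a\otimes u_a$. The pair
$$H=\operatorname{diag}(1,\dots,e)\otimes I_e,\qquad K=J\otimes I_e+cc^T$$
has order $d=e^2$ and is irreducible. For every $n\leq\sqrt d-2$, the gradient of $\det(I+X\otimes H+Y\otimes K)$ vanishes at all boundary points of the spectrahedron with $Y\succ0$.
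\end{example}

The example is verified in Section \ref{sec_family}. Our purpose is to show that it is essentially the worst possible.

\subsection{Main results}

Let $N(g,d)$ be the least $N\geq1$ such that $f_n$ is irreducible over $\C$ for all $n\geq N$ and all irreducible hermitian $g$-tuples of order between $2$ and $d$.

\begin{theorem}[Square root law]\label{thm_main}
There is an absolute constant $C$ such that, for $2\leq g\leq d$,
$$\tfrac19\sqrt{gd}\;\leq\;N(g,d)\;\leq\;\sqrt{gd}\,\exp\!\big(C(\log d)^{4/5}\big).$$
The upper bound also holds for $g>d$. In particular $N(2,d)=d^{1/2+o(1)}$.
\end{theorem}

The lower bound comes from real symmetric pencils whose determinants have repeated factors. The same law therefore holds if we ask only for $f_n$ to be square-free. Below, `almost all' means outside a proper real algebraic subset.

\begin{cor}[Complete quantisation]\label{cor_main}
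Let $A$ be an irreducible hermitian $g$-tuple of order $d\geq2$, and let $n\geq\sqrt{gd}\exp(C(\log d)^{4/5})$.
\begin{enumerate}
\item For almost all hermitian $X$, every non-zero eigenvalue of $L(X)$ is simple.
\item The points with $\dim\ker(I+L(X))=1$ are dense in the boundary of the spectrahedron at level $n$.
\item The polynomial $f_n$ generates the ideal of that boundary. Thus $\nabla f_n$ vanishes at a boundary point exactly when the point is singular on the Zariski closure of the boundary.
\end{enumerate}
\end{cor}

The proof has two independent parts. The first is a bound on multiplicities which holds at every level.

\begin{theorem}[Multiplicity bound]\label{thm_mult}
Let $A$ be an irreducible hermitian $g$-tuple of order $d$. For almost all hermitian $X_0,\dots,X_g$ of order $n$, every eigenvalue of $X_0\otimes I+L(X)$ has multiplicity at most
$$\max\left\{1,\ \frac{(g+1)d}{n+1}\right\}.$$
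\end{theorem}

The second part concerns the inverse of a quantised pencil.

\begin{theorem}[Resolvent spanning]\label{thm_span}
There is an absolute constant $C_0$ with the following property. If $A$ is an irreducible hermitian tuple of order $d\geq2$ and $k\geq\exp(C_0(\log d)^{4/5})$, then the $d\times d$ blocks of the matrices $(X_0\otimes I+L(X))^{-1}$, with $X_0,\dots,X_g\in M_k(\C)$, span $M_d(\C)$.
\end{theorem}

\subsection{Quantisation in two stages}

We first quantise at a level $n$, after which Theorem \ref{thm_mult} leaves multiplicities of order at most $gd/n$. We then border the matrices with further rows and columns. By Theorem \ref{thm_span}, each $2k$ new rows can be used to split a repeated eigenvalue. The total size is of order $n+kgd/n$, and minimising over $n$ produces the square root.

Section \ref{sec_family} proves the lower bound, and shows that the hermitian hypothesis is needed for the upper bound. Sections \ref{sec_mult} and \ref{sec_span} prove Theorems \ref{thm_mult} and \ref{thm_span}, and Section \ref{sec_split} combines them.

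\section{Pencils which resist quantisation}\label{sec_family}

\subsection{Definition of the family}

Let $g\geq2$, $e\geq1$ and $m=(g-1)e$. Take the standard basis $u_a$ of $\R^e$ and an orthonormal basis $v_{ia}$ of $\R^m$, where $2\leq i\leq g$ and $1\leq a\leq e$. Put $\Delta=\operatorname{diag}(1,\dots,e)$ and $c_i=\sum_a u_a\otimes v_{ia}$. Define real symmetric matrices of order $(g-1)e^2$ by
\begin{equation}\label{eqn_family}
A_1=\Delta\otimes I,\qquad A_2=J\otimes I+c_2c_2^T,\qquad A_i=c_2c_i^T+c_ic_2^T\quad(3\leq i\leq g).
\end{equation}
For $g=2$ this is Example \ref{ex_false}.

\subsection{The matrix algebra generated}

\begin{lemma}
The tuple \eqref{eqn_family} is irreducible.
\end{lemma}

\begin{proof}
Write $E_{ab}=u_au_b^T$. The algebra contains the spectral projections $E_{aa}\otimes I$ of $A_1$, and hence the blocks $E_{ab}\otimes(I+v_{2a}v_{2b}^T)$ of $A_2$. Taking $a=b$ gives $P_a=E_{aa}\otimes v_{2a}v_{2a}^T$. For $a\neq b$, multiplying the block by $P_a$ on the left and $P_b$ on the right gives $E_{ab}\otimes v_{2a}v_{2b}^T$. By subtraction, every $E_{ab}\otimes I$ lies in the algebra.

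The algebra therefore has the form $M_e(\C)\otimes\mathcal B$, where $\mathcal B$ is closed under adjoints. It contains all $v_{2a}v_{2b}^T$, and all $v_{2a}v_{ib}^T+v_{ia}v_{2b}^T$ with $i\geq3$. Multiplying the latter on the left by $v_{2a}v_{2a}^T$ gives $v_{2a}v_{ib}^T$. These matrices and their adjoints generate $M_m(\C)$.
\end{proof}

\subsection{Repeated factors}

\begin{prop}\label{prop_lower}
For the tuple \eqref{eqn_family}, $f_n$ has a repeated factor whenever $2n\leq m-2$. When $g=2$ it is enough that $n\leq m-2$.
\end{prop}

\begin{proof}
Put $B(X)=X_1\otimes\Delta+X_2\otimes J$. The matrices $L(X)$ and $B(X)\otimes I_m$ agree on all vectors $y$ satisfying
$$(I\otimes c_2^T)y=0,\qquad \sum_{i\geq3}(X_i\otimes c_i^T)y=0.$$
These are at most $2n$ linear conditions, and at most $n$ when $g=2$. Let $p$ be an irreducible factor of the non-constant polynomial $\det(I+B(X))$. At every zero of $p$, the kernel of $I+L(X)$ has dimension at least $m-2n$, or $m-n$ when $g=2$. Under our hypothesis this is at least $2$. So $f_n$ and its gradient vanish on $\{p=0\}$, and $p^2$ divides $f_n$.
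\end{proof}

For $2\leq g\leq d$ take $e=\lfloor\sqrt{d/(g-1)}\rfloor$. The order of \eqref{eqn_family} is then at most $d$, and $m\geq\frac12\sqrt{(g-1)d}\geq\sqrt{gd/8}$. Proposition \ref{prop_lower} gives
$$N(g,d)\geq\max\{1,\lfloor m/2\rfloor\}\geq m/3\geq\tfrac19\sqrt{gd},$$
which is the lower bound in Theorem \ref{thm_main}.

To finish Example \ref{ex_false}, take $g=2$ and hermitian $X_1,X_2$ with $X_2\succ0$. Then $L(X)\succcurlyeq B(X)\otimes I$. By the proof above, the least eigenvalue of $B(X)$ is an eigenvalue of $L(X)$ of multiplicity at least $e-n\geq2$. It is therefore the least eigenvalue of $L(X)$. At a boundary point it equals $-1$, and the gradient vanishes.

Pairs which are not hermitian can resist for much longer.

\begin{prop}\label{prop_nonherm}
For every $m$ there is a pair of real matrices $H,K$ which generates $M_{3m+1}(\C)$, and for which $\det(I+X\otimes H+Y\otimes K)$ has a repeated factor at all levels $n\leq m-2$.
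\end{prop}

\begin{proof}
Take a basis $a_1,\dots,a_m$, $b_1,\dots,b_m$, $c_0,\dots,c_m$. Let $H$ be the coordinate projection onto the span of the $b_i$. With $a_{m+1}=0$, define
$$Kc_0=a_1,\qquad Ka_i=a_{i+1}+b_i,\qquad Kb_i=c_i,\qquad Kc_i=c_{i-1}\qquad(1\leq i\leq m).$$
On $\ker H$, the matrix $(I-H)K$ is the single Jordan chain $c_m\mapsto\dots\mapsto c_0\mapsto a_1\mapsto\dots\mapsto a_m\mapsto0$. A non-zero invariant subspace meets $\ker H$, because $KH$ maps the $b_i$ injectively into $\ker H$. It therefore contains $a_m$, then $K^2a_m=c_m$, then all of $\ker H$, and finally each $b_i=HKa_i$. So the pair is irreducible.

Suppose that $(I+X)\xi=0$ with $\xi\neq0$, and let $\mu\in\C^m$. Put $y_{m+1}=0$ and $y_i=-Y(\mu_i\xi+y_{i+1})$ for $i=m,\dots,1$. The pencil sends $\sum_{i=1}^m(\mu_i\xi\otimes b_i+y_i\otimes c_i)$ to $Yy_1\otimes c_0$. The kernel thus has dimension at least $m-n\geq2$. As before, $\det(I+X)^2$ divides the determinant.
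\end{proof}

\section{Multiplicities of quantised eigenvalues}\label{sec_mult}

From now on $A$ is an irreducible hermitian tuple of order $d$. Let $\cS$ be the complex span of $I,A_1,\dots,A_g$. The matrices $X_0\otimes I+L(X)$ are exactly the elements of $M_n(\cS)$, the space of $n\times n$ block matrices with blocks in $\cS$. This space is spanned by its hermitian elements.

Call a hermitian $Z\in M_n(\cS)$ \emph{regular} if it has as many distinct eigenvalues as possible. The number of distinct eigenvalues is the rank of the matrix $(\operatorname{tr}Z^{i+j})_{0\leq i,j<nd}$, so almost all hermitian $Z$ are regular. An eigenvalue of a regular $Z$ cannot split under a small hermitian perturbation in $M_n(\cS)$. It keeps its multiplicity, and both it and its spectral projection vary smoothly \cite[Chapter 2]{kato}.

Suppose that $Z$ is regular and has a kernel of dimension $m\geq1$. Let $v:\C^m\to\C^n\otimes\C^d$ be an isometry onto the kernel, with blocks $v_1,\dots,v_n:\C^m\to\C^d$. For hermitian $U\in M_n(\cS)$, let $\lambda(t)$ be the eigenvalue of $Z+tU$ near zero. Let $P(t)$ be its spectral projection, and put $v(t)=P(t)v$. Differentiating at $t=0$ gives
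\begin{equation}\label{eqn_derivative}
Z\dot v+Uv=\dot\lambda v .
\end{equation}
Hence $v^*Uv=\dot\lambda I_m$. By linearity,
\begin{equation}\label{eqn_scalar}
v_i^*sv_j\in\C I_m\qquad\text{for all }s\in\cS\text{ and all }i,j.
\end{equation}
This is the error-correction condition of Knill and Laflamme \cite{kl}.

Let $\cV$ be the span of the $v_i$ in $\operatorname{Hom}(\C^m,\C^d)$, which we equip with the trace inner product. Put $r=\dim\cV$. By \eqref{eqn_scalar}, an orthonormal basis of $\cV$ consists of injective maps with mutually orthogonal ranges. Therefore
\begin{equation}\label{eqn_rm}
rm\leq d .
\end{equation}
We will show that $r$ cannot be much smaller than $n/g$.

\begin{proof}[Proof of Theorem \ref{thm_mult}]
We prove the bound for every eigenvalue of every regular $Z$. Move $Z$ slightly, without changing the multiplicity $m$, so that $r$ is as large as possible in a neighbourhood. Then $r$ does not increase under small hermitian perturbations. Shift the eigenvalue to zero, and make a unitary change of basis in $\C^n$ so that $v_i=0$ for $i>r$. Now $v_1,\dots,v_r$ is a basis of $\cV$.

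In \eqref{eqn_derivative} we have $\dot v_i\in\cV$ for $i>r$. Otherwise $v_1(t),\dots,v_r(t),v_i(t)/t$ would be linearly independent for small $t\neq0$, and $r$ would increase.

Let $\cW$ be the span of $\cS\cV$. Write it as an orthogonal sum $\cW=\cV\oplus\cV'$, and put $b=\dim\cV'$. Consider the complex vector space
$$\cY=\{z\in\operatorname{Hom}(\C^m,\C^d)^n:\ Zz\in\cW^n,\ \text{and }z_i\in\cV\text{ for }i>r\}.$$
It contains every $\dot v$. By \eqref{eqn_derivative}, $Z\cY+\C v$ contains $Uv$ for all $U\in M_n(\cS)$. These elements fill $\cW^n$, so
\begin{equation}\label{eqn_below}
\dim Z\cY\geq n(r+b)-1 .
\end{equation}

For a bound in the other direction, write $\cY=\cV^n\oplus\cY_0$. Here $\cY_0$ consists of the $z\in\cY$ whose blocks are all orthogonal to $\cV$. Since $v\in\cV^n$ and $Zv=0$, we have $\dim Z\cV^n\leq nr-1$. For $z\in\cY_0$ the blocks $z_i$ with $i>r$ vanish, and
$$(Zz)_i=\sum_{j\leq r}Z_{ij}z_j\in\cV\oplus\cV'.$$
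We count the two components separately.

For $u\in\cV$ we have $\langle(Zz)_i,u\rangle=\sum_j\langle z_j,Z_{ij}^*u\rangle$, and $Z_{ij}^*u\in\cW$. The $\cV$-components of $Zz$ are therefore determined by the projections of $z_1,\dots,z_r$ onto $\cV'$. They range over a space of dimension at most $rb$.

Each row $(Z_{i1},\dots,Z_{ir})$ lies in the kernel of the surjection $\cS^r\to\cW$ given by $(s_j)\mapsto\sum_j s_jv_j$. This kernel has dimension at most $(g+1)r-(r+b)=gr-b$. So all the $(Zz)_i$ are fixed linear combinations of at most $gr-b$ of them. Their $\cV'$-components range over a space of dimension at most $(gr-b)b$.

Comparing with \eqref{eqn_below} gives
$$nb\leq rb+(gr-b)b .$$
If $b\geq1$, then $n+1\leq(g+1)r$, and \eqref{eqn_rm} gives $m\leq(g+1)d/(n+1)$. If $b=0$, then for any non-zero $x\in\C^m$ the space $\cV x$ is a non-zero invariant subspace of dimension at most $r$. In that case $r\geq d$ and $m=1$.
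\end{proof}

\section{Resolvents of a quantised pencil}\label{sec_span}

This section proves Theorem \ref{thm_span}. Every word in the $A_i$ is a block of the inverse of some quantised pencil, whose size grows with the length of the word. We will shorten this construction by letting many factors of a product share the same rows.

\subsection{The cost of a matrix}

For a block matrix $R\in M_n(M_d(\C))$ and vectors $\beta,\gamma\in\C^n$, write $\beta^TR\gamma=\sum_{i,j}\beta_iR_{ij}\gamma_j\in M_d(\C)$.

\begin{defn}[Cost]
Let $\cG_n$ be the closure of the set of all $\beta^TZ^{-1}\gamma$ with $Z\in M_n(\cS)$ invertible and $\beta,\gamma\in\C^n$. We say that the elements of $\cG_n$ have \emph{cost} $n$. Let $\Sigma_n$ be the linear span of $\cG_n$.
\end{defn}

Thus $\Sigma_n$ is the span of the blocks of all $Z^{-1}$, and equally of the blocks of all adjugates $\adj Z$. Parts (a) to (c) below are the usual operations on linear realisations \cite{br}.

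\begin{lemma}[Rules for costs]\label{lemma_rules}
\leavevmode
\begin{enumerate}
\item[(a)] The set $\cG_n$ is closed under scalar multiples and adjoints. Also $\cG_n\subseteq\cG_{n+1}$, $I\in\cG_1$ and $\cS\subseteq\cG_2$.
\item[(b)] Both $\cG_a+\cG_b$ and $\cG_a\cG_b$ lie in $\cG_{a+b}$. Hence $\Sigma_a\Sigma_b\subseteq\Sigma_{a+b}$.
\item[(c)] Let $Z\in M_n(\cS)$, $T_j\in\cG_{a_j}$ and $\xi_j,\eta_j\in\C^n$. If $Z'=Z-\sum_j\xi_j\eta_j^T\otimes T_j$ is invertible, then every $\beta^T(Z')^{-1}\gamma$ has cost $n+\sum_j a_j$.
\item[(d)] Let $Q\in\cG_a$ be an orthogonal projection and let $h\in\cG_b$ be hermitian. The spectral projections of $QhQ$ on the range of $Q$ have cost $a+b+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, in (b) and (c) we may take the given matrices to be exactly of the form $\beta^TZ^{-1}\gamma$. Sums come from direct sums. The upper right corners of the inverses of
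$$\begin{pmatrix}I&-s\\0&I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}Z_1&-\gamma_1\beta_2^T\otimes I\\0&Z_2\end{pmatrix}$$
are $s$ and $Z_1^{-1}(\gamma_1\beta_2^T\otimes I)Z_2^{-1}$. This proves (a) and (b).

For (c), write $T_j=\beta_j^TZ_j^{-1}\gamma_j$. Border $Z$ with the blocks $\xi_j\beta_j^T\otimes I$ on the right and $\gamma_j\eta_j^T\otimes I$ below, and put $\bigoplus_jZ_j$ in the lower corner. The Schur complement of this corner is $Z'$.

For (d), take $z\notin\R$ and $t>0$. By (c), the matrix $(zI+t(I-Q)-h)^{-1}$ has cost $1+a+b$. As $t\to\infty$ it tends to $(zI-QhQ)^{-1}Q$. Multiply by $z-\lambda$ and let $z$ tend to an eigenvalue $\lambda$.
\end{proof}

Let $k(d)$ be the least $k$ such that $\Sigma_k$ is the full matrix algebra for every irreducible hermitian tuple of order at most $d$, of any length. Words of length less than $d^2$ span $M_d(\C)$, so $k(d)\leq2d^2$. Also $k(1)=1$. We shall bound $k(d)$ by induction.

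\subsection{A family of projections}

\begin{lemma}\label{lemma_growth}
If $A$ has order greater than $e$, then $\dim\Sigma_{k(e)+2}\,x>e$ for every non-zero vector $x$.
\end{lemma}

\begin{proof}
Put $k=k(e)$, $V=\Sigma_kx$ and $W=\Sigma_{k+2}x$, so that $\cS V\subseteq W$. Suppose that $\dim W\leq e$. Then $V\neq W$, since $A$ is irreducible. Form a tuple $A'$ on $W$ from the compressions of the $A_i$, together with a basis of the hermitian matrices supported on $W\ominus V$.

An $A'$-invariant subspace either contains $W\ominus V$ or is orthogonal to it. So either the subspace or its orthogonal complement in $W$ lies in $V$. That space is then $A$-invariant, and hence zero. Thus $A'$ is irreducible.

Evaluate both tuples at the same generic $k\times k$ matrices, with arbitrary matrices for the additional variables of $A'$. This gives invertible matrices $Z$ and $Z'$. The vector $y=Z^{-1}(\gamma\otimes x)$ lies in $\C^k\otimes V$, so $Z'y=Zy=\gamma\otimes x$. It follows that the space $\Sigma_k$ formed from $A'$ maps $x$ into $V\neq W$. This contradicts $k=k(e)$.
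\end{proof}

The \emph{height} of a non-zero projection $Q$ is $\hgt Q=\lfloor\log_2\rank Q\rfloor$.

\begin{lemma}\label{lemma_family}
Let $A$ have order $d$, where $e<d\leq ew$ and $d<2^{\ell+1}$. Put $a=(\ell+1)(4k(e)+9)$. There is a family $\cQ\subseteq\cG_a$ of non-zero orthogonal projections, containing $I$, such that every $Q\in\cQ$ can be written as
$$Q=E_Q+Q^- .$$
Here $E_Q$ is an orthogonal projection of rank at most $w$, and $Q^-$ is a linear combination of non-empty products of members of $\cQ$ of height less than $\hgt Q$.
\end{lemma}

\begin{proof}
Put $\kappa=k(e)+2$. A \emph{child} of a projection $Q$ is a non-zero spectral projection of $QhQ$ on the range of $Q$, of rank at most $\frac12\rank Q$, for some hermitian $h\in\cG_{4\kappa}$. Let $\cQ$ consist of $I$ and all its descendants. Each generation lowers the height and adds $4\kappa+1$ to the cost, so $\cQ\subseteq\cG_a$.

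Let $Q^-$ be the projection onto the sum of the ranges of the children of $Q$, and put $E_Q=Q-Q^-$. Then $Q^-$ is the range projection of a finite sum of children. It is therefore a polynomial in that sum with no constant term.

Let $h\in\cG_{4\kappa}$ be hermitian. At most one eigenspace of $QhQ$ on the range of $Q$ has dimension greater than $\frac12\rank Q$, and the range of $E_Q$ is orthogonal to all the others. Hence $E_QhE_Q\in\C E_Q$. For $T,T'\in\cG_\kappa$, the real and imaginary parts of $T^*T'$ have cost $4\kappa$. By linearity,
$$E_QT^*T'E_Q\in\C E_Q\qquad\text{for all }T,T'\in\Sigma_\kappa .$$
If the $x_i$ form an orthonormal basis of the range of $E_Q$, the spaces $\Sigma_\kappa x_i$ are therefore mutually orthogonal. Each has dimension greater than $e$ by Lemma \ref{lemma_growth}. So $\rank E_Q<d/e\leq w$.
\end{proof}

The last step is the counting argument behind the quantum Hamming bound. Note that we make no claim about the cost of $E_Q$ itself.

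\subsection{Sharing one resolvent}

The next lemma is a rank argument of the kind used for read-once branching programs; compare \cite[Section 6]{fstw}. We apply it by recursively reusing variables between the two halves of a product, as in the generator of \cite{inw}.

\begin{lemma}\label{lemma_reuse}
Let $\Omega$ be a finite-dimensional complex vector space. Let $F(t,s)=\sum_{\alpha=1}^{W}G_\alpha(t)H_\alpha(s)$ be a non-zero polynomial on $\Omega^r\times\Omega^r$. There is a set $J\subseteq\{1,\dots,r\}$ with $|J|\leq\log_2W$ such that $F$ does not vanish identically on $\{s_i=t_i\text{ for all }i\notin J\}$.
\end{lemma}

\begin{proof}
Take $J$ minimal subject to the non-vanishing. Fix the common coordinates outside $J$ so that $F$ remains non-zero. By minimality, $F$ now vanishes whenever $s_i=t_i$ for some $i\in J$.

For $x,y\in\Omega^J$ and $B\subseteq J$, let $z^B$ agree with $x$ on $B$ and with $y$ on $J\setminus B$. Then $F(z^B,z^{B'})=0$ unless $B'=J\setminus B$. Each $F(z^B,z^{J\setminus B})$ is a non-zero polynomial in $(x,y)$. For generic $(x,y)$, the matrix $(F(z^B,z^{B'}))$ thus has rank $2^{|J|}$. Its rank is also at most $W$.
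\end{proof}

Fix integers $q,w\geq2$ and put
$$r=1+\lceil\log_2q\rceil\,\lfloor2\log_2w\rfloor .$$
The following lemma replaces up to $q$ resolvents by $r$ of them.

\begin{lemma}[Sharing lemma]\label{lemma_share}
Let $Q_0,\dots,Q_p\in\cG_a$, where $p\leq q$. Suppose that $Q_j=E_j+Q_j^-$, where $E_j$ is an orthogonal projection of rank at most $w$. Let $n>q^2(q+1)^2w^2$. Then, for all $h_1,\dots,h_p\in\Sigma_n$,
$$Q_0h_1Q_1\cdots h_pQ_p\ \in\ \Sigma_{rn+(q+1)a}+\cN .$$
Here $\cN$ is spanned by the products $R_0h_1'R_1\cdots h_p'R_p$ with $h_i'\in\Sigma_n$, in which $R_0,\dots,R_p$ is a permutation of $Q_0,\dots,Q_p$ with at least one $Q_j$ replaced by $Q_j^-$.
\end{lemma}

\begin{proof}
The case $p=0$ is clear, so let $p\geq1$. Modulo $\cN$ we may replace every $Q_j$ by $E_j$, in whatever order the $Q_j$ appear. If the lemma fails, there is a linear functional $\varphi$ which vanishes on $\Sigma_{rn+(q+1)a}+\cN$ but not on $E_0\Sigma_nE_1\cdots\Sigma_nE_p$. We derive a contradiction in four steps.

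\smallskip\noindent\emph{Step 1: reduction to $r$ matrices.}
Suppose that $0<j-i\leq2^\nu$. We claim that the span of $E_i\Sigma_nE_{i+1}\cdots\Sigma_nE_j$ is spanned by products $E_iT_{i+1}E_{i+1}\cdots T_jE_j$ of a special kind. Each $T_l$ is a block of $\adj Z$ for some $Z\in M_n(\cS)$, and at most $1+\nu\lfloor2\log_2w\rfloor$ different matrices $Z$ occur.

This is clear for $\nu=0$. For the induction, split the interval into two parts of length at most $2^{\nu-1}$. A functional $\psi$ which is non-zero on the whole space is non-zero on some product $GH$ of special products for the two parts. Regard $G=G(t)$ and $H=H(s)$ as polynomials in their lists of matrices $Z$, padded to equal length. The values of $G$ lie in a space $E_iM_d(\C)E_l$ of dimension at most $w^2$. Lemma \ref{lemma_reuse} therefore applies to $\psi(G(t)H(s))$ with $W=w^2$. It allows the two lists to agree in all but $\lfloor2\log_2w\rfloor$ places, which proves the claim.

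Consequently there is a map $c:\{1,\dots,p\}\to\{1,\dots,r\}$ for which the following polynomial map $\Phi:M_n(\cS)^r\to M_n(\C)^{\otimes p}$ is non-zero:
$$\Big(\bigotimes_i\eta_i\Big)^T\Phi(Z_1,\dots,Z_r)\Big(\bigotimes_i\xi_i\Big)=\varphi\Big(E_0\prod_{i=1}^p\big(\eta_i^T(\adj Z_{c(i)})\,\xi_i\big)E_i\Big).$$

\smallskip\noindent\emph{Step 2: a non-degenerate value of $\Phi$.}
Put $M=q(q+1)^2w^2$, so that $pM<n$. Call an operator on $(\C^n)^{\otimes p}$ \emph{degenerate} if its range lies in
$$\sum_{i=1}^p\C^n\otimes\dots\otimes N_i\otimes\dots\otimes\C^n$$
for some subspaces $N_i\subseteq\C^n$ of dimension at most $M$. Grassmannians are compact, so the degenerate operators form a closed cone. We claim that some value of $\Phi$ is not degenerate.

Let $\Gamma$ be the group generated by the cyclic shift and the diagonal matrix of all $n$th roots of unity. It acts irreducibly on $\C^n$, and its action by conjugation on $M_n(\cS)^r$ has a basis of common eigenvectors. Expand $\Phi=\sum_\alpha t^\alpha\Phi_\alpha$ in the corresponding coordinates. Conjugating all the $Z_j$ by $\gamma\in\Gamma$ conjugates $\Phi$ by $\gamma^{\otimes p}$. Each $\Phi_\alpha$ is therefore an eigenvector for conjugation by $\gamma^{\otimes p}$, and $\Phi_\alpha\Phi_\alpha^*$ commutes with $\gamma^{\otimes p}$. By Schur's lemma, the partial trace of $\Phi_\alpha\Phi_\alpha^*$ onto any single factor is a multiple of the identity.

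The lexicographically first non-zero $\Phi_\alpha$ is a limit of scalar multiples of values of $\Phi$. If all values were degenerate, it would be degenerate too. Let $\Pi_i$ be the orthogonal projection onto the corresponding $N_i$ in the $i$th factor. Then $\prod_i(I-\Pi_i)\Phi_\alpha=0$, and in the Frobenius norm
$$\|\Phi_\alpha\|^2\leq\sum_i\|\Pi_i\Phi_\alpha\|^2=\sum_i\frac{\dim N_i}{n}\,\|\Phi_\alpha\|^2<\|\Phi_\alpha\|^2 .$$
This proves the claim. Non-degeneracy is an open condition, so we may fix invertible $Z_1,\dots,Z_r$ at which $\Phi$ is not degenerate.

\smallskip\noindent\emph{Step 3: separating the factors.}
Put $Z=Z_1\oplus\dots\oplus Z_r$. Let $\cM\subseteq M_{rn}(\C)$ be spanned by the matrices $(I\otimes x^*)Z^{-1}(I\otimes y)$, with $x$ and $y$ in the sum of the ranges of the $E_j$. Then $\dim\cM\leq(q+1)^2w^2$. For $\eta_i,\xi_i\in\C^{rn}$, the multilinear form
$$\Psi(\eta,\xi)=\varphi\Big(E_0\prod_{i=1}^p\big(\eta_i^TZ^{-1}\xi_i\big)E_i\Big)$$
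is given by a tensor $\Psi\in\cM^{\otimes p}$. When $\eta_i$ and $\xi_i$ are restricted to the summand $c(i)$, it becomes a non-zero multiple of $\Phi(Z_1,\dots,Z_r)$. Step 2 therefore gives the following property.
\begin{itemize}
\item[$(*)$] If $N\subseteq\C^{rn}$ has dimension at most $M$, then $\Psi(\eta,\xi)\neq0$ for some $\xi$ and some $\eta$ with $\eta_i^TN=0$ for all $i$.
\end{itemize}

Now choose $\xi=(\xi_1,\dots,\xi_p)$ to maximise the rank of the map $\Theta_\xi:\cM^p\to\C^{rn}$ given by $(T_j)\mapsto\sum_jT_j\xi_j$. Its image $N$ has dimension at most $M$. For every $\xi'$ we have $\Theta_{\xi'}(\ker\Theta_\xi)\subseteq N$, since otherwise $\Theta_{\xi+\varepsilon\xi'}$ would have larger rank for small $\varepsilon\neq0$. This is the argument of Amitsur's lemma on local linear dependence \cite{amitsur}. It shows that every member of
$$\cM_i=\Big\{T\in\cM:\ T\xi_i\in\sum_{j\neq i}\cM\xi_j\Big\}$$
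has its range in $N$. By $(*)$, the image of $\Psi$ in $\bigotimes_i\cM/\cM_i$ is non-zero.

Some product of linear functionals on the spaces $\cM/\cM_i$ is thus non-zero on $\Psi$. The map $T\mapsto T\xi_i$ embeds $\cM/\cM_i$ in $\C^{rn}/\sum_{j\neq i}\cM\xi_j$. So the $i$th functional has the form $T\mapsto\eta_i^TT\xi_i$, where $\eta_i^T\cM\xi_j=0$ for $j\neq i$. Put $h_{ij}=\eta_i^TZ^{-1}\xi_j$. This lies in $\Sigma_n$, because $Z$ is a direct sum of elements of $M_n(\cS)$. We have arranged that
\begin{equation}\label{eqn_separate}
\varphi(E_0h_{11}E_1\cdots h_{pp}E_p)\neq0,\qquad E_lh_{ij}E_{l'}=0\quad\text{for $i\neq j$ and all $l,l'$.}
\end{equation}

\smallskip\noindent\emph{Step 4: the contradiction.}
By Lemma \ref{lemma_rules}, for small $t_1,\dots,t_{p-1}$ the matrix
$$Q_0\;\eta_1^T\Big(Z-\sum_{j=1}^{p-1}t_j\,\xi_j\eta_{j+1}^T\otimes Q_j\Big)^{-1}\xi_p\;Q_p$$
has cost $rn+(p+1)a$. So $\varphi$ vanishes on it, and on its coefficient of $t_1\cdots t_{p-1}$. That coefficient is
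$$\sum_\sigma Q_0\,h_{1,\sigma(1)}\,Q_{\sigma(1)}\,h_{\sigma(1)+1,\sigma(2)}\,Q_{\sigma(2)}\cdots Q_{\sigma(p-1)}\,h_{\sigma(p-1)+1,p}\,Q_p ,$$
where $\sigma$ runs over the permutations of $\{1,\dots,p-1\}$. Replace each $Q_j$ by $E_j$. By \eqref{eqn_separate}, only the identity permutation contributes, and $\varphi$ is non-zero on its term. This is a contradiction.
\end{proof}

\subsection{Shortening products}

Take $\cQ$, $a$ and $\ell$ from Lemma \ref{lemma_family}, and put
$$\theta=r+3,\qquad \Lambda=\lfloor(\ell+1)\log_q12\rfloor+1,\qquad n_0=(q+1)a+q^2(q+1)^2w^2 .$$

\begin{defn}[Chain]
An \emph{$n$-chain} is an expression $Q_0h_1Q_1\cdots h_pQ_p$ with $p\geq1$, $Q_i\in\cQ$ and $h_i\in\Sigma_n$. Its \emph{ends} are $Q_0$ and $Q_p$, and its other projections are \emph{interior}. For $s\geq1$, we say that $\mathsf P(s,n)$ holds if every $Q^-$ is a linear combination of $n$-chains whose ends have height less than $\hgt Q$ and whose interior projections have height at most $\hgt Q-s$.
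\end{defn}

Lemma \ref{lemma_family} gives $\mathsf P(1,n)$ for all $n$. Indeed, we may insert $h_i=I$ between factors and write a single projection $Q'$ as $Q'IQ'$. Also $\mathsf P(s,n)$ implies $\mathsf P(s,n')$ for $n'\geq n$.

\begin{lemma}\label{lemma_chain}
Suppose that $\mathsf P(s,n)$ holds, where $n\geq n_0$, and let $\tau$ be an integer. An $n$-chain with interior heights at most $\tau+s$ is a linear combination of $\theta^\Lambda n$-chains with the same ends and with interior heights at most $\tau$.
\end{lemma}

\begin{proof}
We consider only chains with the given ends and with interior heights at most $\tau+s$. The \emph{weight} of such a chain is the sum of $3^{\hgt Q}$ over its interior projections of height greater than $\tau$.

Let $\mathcal C_j$ be the span of the middle parts $h_1Q_1\cdots Q_{p-1}h_p$ with $p\leq j$. These subspaces of $M_d(\C)$ increase with $j$, and $\mathcal C_{j+1}$ is determined by $\mathcal C_j$. They are therefore constant from $j=d^2$ onwards. So we may assume that the weight is at most $3^\ell d^2<12^{\ell+1}$. It now suffices to prove the following claim, and to apply it $\Lambda$ times, at the levels $n,\theta n,\theta^2n,\dots$.

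\smallskip\noindent\emph{Claim. An $n$-chain of weight at most $t$ is a linear combination of $\theta n$-chains of weight at most $t/q$.}

\smallskip
List the numbers of interior projections of heights $\ell,\ell-1,\dots,0$, and order these lists lexicographically. This is a well-ordering, and we argue by induction on it.

Among the residue classes of positions modulo $q$, choose one whose interior projections have total weight at most $t/q$. Keep these projections and the two ends. The other projections form runs of at most $q-1$ consecutive terms. Let $G_j$ be the $j$th run, including the factors $h_i$ between its projections. Lemma \ref{lemma_share} gives $G_j=M_j+N_j$, where $M_j\in\Sigma_{rn+(q+1)a}$ and $N_j$ lies in the corresponding space $\cN$.

Replace every $G_j$ by $M_j$. Since $\Sigma_n\Sigma_{rn+(q+1)a}\Sigma_n\subseteq\Sigma_{\theta n}$, the result is a $\theta n$-chain of weight at most $t/q$. To compare it with the original chain, substitute $M_j=G_j-N_j$ and expand. The difference is a linear combination of products obtained from the original chain by three operations: permuting interior projections, changing the $h_i$ within $\Sigma_n$, and replacing at least one interior $Q$ by $Q^-$.

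Expand each such $Q^-$ using $\mathsf P(s,n)$. This replaces $Q$ by two projections of smaller height, together with others of height at most $\hgt Q-s\leq\tau$. We obtain $n$-chains which come earlier in the ordering. Their weights are at most $t$, because $2\cdot3^{\hgt Q-1}<3^{\hgt Q}$. The induction hypothesis applies to them, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_span}]
Apply Lemma \ref{lemma_chain} to the chains which make up $Q^-$, with $\tau=\hgt Q-2s$. This shows that $\mathsf P(s,n)$ implies $\mathsf P(2s,\theta^\Lambda n)$ when $n\geq n_0$. Taking $j=\lceil\log_2(\ell+1)\rceil$, we obtain $\mathsf P(2^j,\theta^{j\Lambda}n_0)$.

A word $s_1s_2\cdots s_p$ with $s_i\in\cS$ is the chain $Is_1Is_2\cdots s_pI$. Its interior heights are at most $\ell\leq2^j-1$. One more application of Lemma \ref{lemma_chain}, with $\tau=-1$, removes all interior projections. Hence
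\begin{equation}\label{eqn_full}
\Sigma_{\theta^{(j+1)\Lambda}n_0}=M_d(\C).
\end{equation}

Now fix $D\geq2$ and choose
$$\ell=\lfloor\log_2D\rfloor,\qquad q=\lceil2^{\ell^{1/2}}\rceil,\qquad w=\lceil2^{\ell^{3/4}}\rceil .$$
As $D\to\infty$ we have $\theta=O(\ell^2)$, $\Lambda=O(\ell^{1/2})$ and $j=O(\log\ell)$. For $2\leq d\leq D$ put $e=\lceil d/w\rceil$. Tuples of order at most $e$ are covered by $k(e)$. Those of order in $(e,d]$ are covered by \eqref{eqn_full}. Therefore
$$k(d)\leq F\cdot\big(k(\lceil d/w\rceil)+w^2\big),\qquad F=\exp\!\big(O(\ell^{1/2}\log^2\ell)\big).$$
Starting from $d=D$, the recursion reaches $k(1)=1$ after $O(\ell^{1/4})$ steps. This gives
$$k(D)\leq(2F)^{O(\ell^{1/4})}w^2=\exp\!\big(O(\ell^{3/4}\log^2\ell)\big),$$
which implies the theorem.
\end{proof}

\section{Quantisation of an arbitrary irreducible pencil}\label{sec_split}

Let $D_n$ be the determinant, regarded as a polynomial on $M_n(\cS)$, and put $k=k(d)$. We will show that $D_N$ is irreducible for $N$ in the required range. The first lemma locates its factors; compare \cite[Lemmas 2.1 and 2.2]{hkv}.

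\begin{lemma}\label{lemma_factor}
Let $p$ be an irreducible factor of $D_N$, and let $Z\in M_n(\cS)$ be hermitian, where $n\leq N$. Then $Z$ has an eigenvalue $\lambda$ such that $p$ vanishes on every block triangular matrix in $M_N(\cS)$ having $Z-\lambda I$ as one of its diagonal blocks.
\end{lemma}

\begin{proof}
The connected group $GL_N\times GL_N$ acts on $M_N(\cS)$ by left and right multiplication. It multiplies $D_N$ by a character, so it does the same to $p$. Considering scalar matrices, we find that
$$p(GWG')=(\det G\det G')^\delta p(W),\qquad \delta=(\deg p)/N\geq1 .$$
In particular, $p$ is invariant under conjugation. By scaling the off-diagonal blocks to zero and permuting the diagonal blocks, it suffices to consider matrices $(Z-\lambda I)\oplus Y$.

The polynomial $p(W\oplus Y)$ divides $D_n(W)D_{N-n}(Y)$, so it has the form $p_1(W)p_2(Y)$. Here $p_1$ divides $D_n$, is homogeneous of degree $n\delta$, and satisfies $p_1(I)\neq0$. Hence $\lambda\mapsto p_1(Z-\lambda I)$ has a root, and this root is an eigenvalue of $Z$.
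\end{proof}

\begin{lemma}[Bordering lemma]\label{lemma_border}
Let $Z\in M_n(\cS)$ be hermitian and singular, and let $v$ be an isometry onto its kernel. For variables $\tau=(\tau_i)$ consider
$$U(\tau)=U_0(\tau)+\sum_j\tau_j\,\xi_j\eta_j^T\otimes h_j ,$$
where $U_0$ is linear with values in $M_n(\cS)$, and $h_j=\beta_j^TY_j^{-1}\gamma_j$ with $Y_j\in M_{a_j}(\cS)$. Suppose that $\chi(\tau)=\det(v^*U(\tau)v)$ is not the zero polynomial, and let $N\geq n+\sum_ja_j$.

Let $p$ and $p'$ be polynomials with $pp'\mid D_N$, both vanishing on all block triangular matrices having $Z$ as a diagonal block. Then $\chi$ is divisible by a product of two non-constant forms, which are equal if $p=p'$.
\end{lemma}

\begin{proof}
Border $Z+U_0(\tau)$ with the blocks $-\tau_j\xi_j\beta_j^T\otimes I$ on the right and $\gamma_j\eta_j^T\otimes I$ below. Put $\bigoplus_jY_j$ in the lower corner, and pad with an identity block to obtain $W(\tau)\in M_N(\cS)$. Taking a Schur complement shows that $D_N(W(\tau))$ is a non-zero multiple of $\det(Z+U(\tau))$. The homogeneous part of lowest degree of this polynomial is a non-zero multiple of $\chi$.

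The matrix $W(0)$ is block triangular with leading block $Z$, so $p(W(\tau))$ and $p'(W(\tau))$ vanish at $\tau=0$. Their lowest homogeneous parts are the required forms.
\end{proof}

Put $n_1=\lceil\sqrt{(g+1)dk}\,\rceil$.

\begin{prop}\label{prop_squarefree}
The polynomial $D_N$ is square-free for all $N\geq3n_1$.
\end{prop}

\begin{proof}
Suppose that $p^2\mid D_N$ with $p$ irreducible. Take a regular $Z\in M_{n_1}(\cS)$, and shift it by the eigenvalue from Lemma \ref{lemma_factor}. Let $m=\dim\ker Z$. The proof of Theorem \ref{thm_mult} gives $m-1\leq(g+1)d/n_1$, and therefore $2k(m-1)\leq2n_1$.

Let $v$ be an isometry onto the kernel, and choose a non-zero block $v_i$. It is injective by \eqref{eqn_scalar}, so $h\mapsto v_i^*hv_i$ maps $M_d(\C)$ onto $M_m(\C)$. Since $\cG_k$ spans $M_d(\C)$, so do the hermitian elements of $\cG_{2k}$.

Start from $h=0$. Whenever $v_i^*hv_i$ has a repeated eigenvalue, there is a hermitian $h'\in\cG_{2k}$ such that $v_i^*h'v_i$ has a non-scalar compression to its eigenspace. Adding a small real multiple of $h'$ to $h$ increases the number of distinct eigenvalues. After at most $m-1$ steps, $v_i^*hv_i$ has $m$ distinct eigenvalues and $h$ has cost $2n_1$. Having distinct eigenvalues is an open condition, so we may replace $h$ by a nearby matrix $\beta^TY^{-1}\gamma$ with $Y\in M_{2n_1}(\cS)$.

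Apply Lemma \ref{lemma_border} to $U(\tau)=\tau_0I+\tau_1E_{ii}\otimes h$, where $E_{ij}$ denotes a matrix unit. It says that $\det(\tau_0I+\tau_1v_i^*hv_i)$ has a repeated factor. But this is a product of $m$ pairwise non-proportional linear forms.
\end{proof}

\begin{prop}\label{prop_irreducible}
The polynomial $D_N$ is irreducible for all $N\geq6n_1+2k$.
\end{prop}

\begin{proof}
Put $n=3n_1$. Since $D_n$ is square-free and $D_n(I)\neq0$, the discriminant of $\lambda\mapsto D_n(Z-\lambda I)$ is a non-zero polynomial in $Z$. So some hermitian $Z\in M_n(\cS)$ has only simple eigenvalues.

The polynomial $D_N$ is also square-free. Suppose that it has two non-proportional irreducible factors $p$ and $p'$, and let $\lambda,\lambda'$ be the eigenvalues given by Lemma \ref{lemma_factor}. Both factors vanish on all block triangular matrices with the diagonal block
$$\widetilde Z=(Z-\lambda I)\oplus(Z-\lambda'I).$$
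The kernel of $\widetilde Z$ has an orthonormal basis $x\oplus0$, $0\oplus x'$. Choose non-zero blocks $x_i,x_j'\in\C^d$ of $x$ and $x'$. Since $\Sigma_k=M_d(\C)$, there is $h=\beta^TY^{-1}\gamma$ with $Y\in M_k(\cS)$ and $c=x_i^*hx_j'\neq0$. Apply Lemma \ref{lemma_border} to $\widetilde Z$ and
$$U(\tau)=\tau_1(I\oplus0)+\tau_2(0\oplus I)+\tau_3E_{i,n+j}\otimes h+\tau_4E_{n+j,i}\otimes h^* .$$
Here $\chi=\tau_1\tau_2-|c|^2\tau_3\tau_4$. This form is irreducible, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The lower bound was proved in Section \ref{sec_family}. By Theorem \ref{thm_span}, for a suitable absolute constant $C$ and all $d\geq2$,
$$6n_1+2k\leq\sqrt{gd}\,\exp\!\big(C(\log d)^{4/5}\big).$$
It remains to pass from $D_N$ to $f_N$ for $N\geq6n_1+2k$.

The polynomial $\det(X_0\otimes I+L(X))$ is the composite of $D_N$ with a surjective linear map, so it is irreducible. After $\det X_0$ is inverted, it is either irreducible or a unit. The substitution $X_i\mapsto X_0X_i$, for $1\leq i\leq g$, is an automorphism of the localised ring, and sends this polynomial to $(\det X_0)^df_N(X)$. So $f_N$ is not a product of two non-constant polynomials. It is not constant, because some $A_i$ is a non-zero hermitian matrix.
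\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
The homogenisation $t^{\deg f_n}f_n(X/t)$ is irreducible and monic in $t$. Its discriminant in $t$ is therefore a non-zero polynomial in $X$. Its non-zero roots are the negatives of the non-zero eigenvalues of $L(X)$, with the same multiplicities. This proves (1).

The boundary consists of the hermitian $X$ for which $L(X)$ has least eigenvalue $-1$. Perturb such a point to one satisfying (1), and rescale it back to the boundary. This proves (2).

The boundary is non-empty. Near a point as in (2) it is a smooth real hypersurface contained in $\{f_n=0\}$. Since $f_n$ is irreducible, (3) follows.
\end{proof}

\section{Final remarks on quantisation}

Theorem \ref{thm_main} fixes the exponent, but a factor $d^{o(1)}$ still separates the two bounds. The first stage of the proof loses only a constant in the critical range. Indeed, the family \eqref{eqn_family} has multiplicities at least $m/2$ when $n\leq m/4$, and $m$ is of order $\sqrt{gd}$. The loss comes from the second stage, where $2k$ new rows are spent on each splitting. In our examples a bounded number of rows is enough, and we expect that $N(g,d)$ is of order exactly $\sqrt{gd}$ for $2\leq g\leq d$.

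Proposition \ref{prop_irreducible} also converts any better estimate for $k(d)$ into a better estimate for $N(g,d)$. For tuples which are not hermitian, the analogue of $k(d)$ is closely related to a question of Bogdanov and Wee \cite{bw}, on the size of a branching program which computes a polynomial identity of matrices. Our proof of Theorem \ref{thm_span} depends on orthogonal spectral projections and does not address that question.

Finally, the lower bound concerns the removal of all repeated factors. It does not apply to the smaller task of producing one simple eigenvalue. Example \ref{ex_false} shows that it is the former which the gradient test requires, and that no quantisation of fixed size can provide it.

\begin{thebibliography}{99}

\bibitem{amitsur} S. A. Amitsur, \emph{Generalized polynomial identities and pivotal monomials}, Trans. Amer. Math. Soc. 114 (1965), 210--226.

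\bibitem{br} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series with Applications}, Cambridge University Press, 2011.

\bibitem{bw} A. Bogdanov and H. Wee, \emph{More on noncommutative polynomial identity testing}, Proc. 20th IEEE Conference on Computational Complexity, 2005, 92--99.

\bibitem{fstw} M. A. Forbes, A. Shpilka, I. Tzameret and A. Wigderson, \emph{Proof complexity lower bounds from algebraic circuit complexity}, arXiv:1606.05050.

\bibitem{hkv} J. W. Helton, I. Klep and J. Vol\v ci\v c, \emph{Geometry of free loci and factorization of noncommutative polynomials}, Adv. Math. 331 (2018), 589--626; arXiv:1708.05378.

\bibitem{inw} R. Impagliazzo, N. Nisan and A. Wigderson, \emph{Pseudorandomness for network algorithms}, Proc. 26th ACM Symposium on Theory of Computing, 1994, 356--364.

\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

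\bibitem{kip} R. Kippenhahn, \emph{\"Uber den Wertevorrat einer Matrix}, Math. Nachr. 6 (1951), 193--228.

\bibitem{kv} I. Klep and J. Vol\v ci\v c, \emph{Free loci of matrix pencils and domains of noncommutative rational functions}, Comment. Math. Helv. 92 (2017), 105--130; arXiv:1512.02648.

\bibitem{kl} E. Knill and R. Laflamme, \emph{Theory of quantum error-correcting codes}, Phys. Rev. A 55 (1997), 900--911.

\bibitem{kriel} T.-L. Kriel, \emph{An introduction to matrix convex sets and free spectrahedra}, arXiv:1611.03103.

\bibitem{laffey} T. J. Laffey, \emph{A counterexample to Kippenhahn's conjecture on Hermitian pencils}, Linear Algebra Appl. 51 (1983), 179--182.

\bibitem{burnside} B. Lawrence, \emph{Burnside graphs, algebras generated by sets of matrices, and the Kippenhahn Conjecture}, arXiv:1707.06748.

\bibitem{lawrence} B. Lawrence, \emph{Examples for the Quantum Kippenhahn Theorem}, arXiv:1809.02779.

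\bibitem{li} C.-K. Li, I. Spitkovsky and S. Shukla, \emph{Equality of higher numerical ranges of matrices and a conjecture of Kippenhahn on Hermitian pencils}, Linear Algebra Appl. 270 (1998), 323--349.

\bibitem{shapiro} H. Shapiro, \emph{On a conjecture of Kippenhahn about the characteristic polynomial of a pencil generated by two Hermitian matrices. I}, Linear Algebra Appl. 43 (1982), 201--221.

\bibitem{stessin} M. Stessin, \emph{Kippenhahn's Conjecture revisited}, arXiv:2603.09915.

\end{thebibliography}

\end{document}
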